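# Markov Games with Adversaries That Read $k$ Entries of the Policy: Barriers, Algorithms, and Minimax Policy Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy regret in a Markov game can be kept small against a *consistent* adversary, whose move in a state depends only on what the learner's recent policies do in that state. It can be exponentially large against an adversary that reads the whole policy. We ask what each additional entry costs. Before every move, our adversary may look up $k$ further entries of the policy, chosen adaptively at locations unknown to the learner. With horizon $H$, $S$ states and $A$ actions, there are roughly $(HSA)^k$ patterns it could be looking for. We show that nevertheless the number of states is not raised to the power $k$: the values of all policies can be learned from $O(HA)^k\cdot\mathrm{poly}(H,S,A)/\epsilon^2$ episodes, with no coverage assumption. The factor $(HA)^k$ is necessary. Up to a function of $k$, logarithms, and a polynomial whose degree does not depend on $k$, the minimax policy regret against memory $m$ is

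$$\min\Big\{T,\ \ m(HA)^k+(HA)^{k/3}T^{2/3},\ \ m(HSA)^k+\sqrt{(HSA)^kT}\Big\}.$$

In particular, every $\sqrt T$ guarantee must pay $S^{k/2}$, and $2/3$ is the smallest exponent of $T$ that allows a fixed power of $S$.

## 1 Introduction

A government that publishes a tax schedule must expect its citizens to react. A citizen will not read the whole schedule, but neither will she read only her own line. She compares it with a few others, and the government does not know which.

Nguyen-Tang and Arora (2024) model such reactions by a Markov game whose adversary responds to the learner's last $m$ policies. They measure performance by policy regret and analyze two extremes. Against an unrestricted stationary response, the regret can be $\Omega(\min\{T,A^{HS}\})$. Against a *consistent* response, which at each state and step depends only on the policy's entry there, it is $\tilde O(\sqrt T)$.

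Simple rational behavior falls between these extremes. An opponent who chooses between two successor states by checking what the learner would do in each is not consistent, although it reads only two more entries. We therefore ask:

> *What does it cost the learner if the adversary may read $k$ more entries of her policy?*

The cases $k=0$ and $k=HS-1$ are exactly the two extremes. Counting patterns suggests that each entry should multiply the cost by $HSA$. We show that it multiplies the cost of learning by only $\Theta(HA)$.

**Fundamental barriers.** The regret can stay linear for about $m(eH(A-1))^k$ episodes (Theorem 1). It can then grow like $T^{2/3}$ for a long time, and a $\sqrt T$ rate is available only at the price $S^{k/2}$ (Theorem 2). If the adversary may choose its $k$ entries with hidden coins, then the regret can stay linear for $(HS/k)^k$ episodes (Theorem 3).

**Efficient algorithms.** Our main result is an algorithm that estimates the value of every policy after deploying $(e(H+1)(A-1))^{k}\cdot\mathrm{poly}(H,S,A)$ policies (Theorem 4). Up to the shift in $H$, this base matches the lower bound, including the constant $e$. A second algorithm attains the $\sqrt T$ branch (Theorem 5). Efficiency here is statistical.

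| Adversary | Lower bound | Upper bound |
|---|---|---|
| $k$ queries, cost of memory | $m(e(H-2)(A-1))^k$ | $m(e(H+1)(A-1))^k$ |
| $k$ queries, moderate $T$ | $(HA)^{k/3}T^{2/3}$ | $(HA)^{k/3}T^{2/3}$ |
| $k$ queries, large $T$ | $\sqrt{(HSA)^kT}$ | $\sqrt{(HSA)^kT}$ |
| $k$ secretly randomized queries | $\min\{T,(HS/k)^k\}$ | not studied |

*Table 1: Terms of the policy regret, omitting logarithms and polynomials of fixed degree. The second and third rows also omit functions of $k$.*

## 2 Related work

**Policy regret in Markov games.** Policy regret was developed for bandits by Arora, Dekel and Tewari (2012). Our protocol and the notion of consistency come from Nguyen-Tang and Arora (2024). The closest later results are $\sqrt T$ bounds under Eluder-type conditions, with function approximation (Nguyen-Tang and Arora, 2025) and with partial observability (Arora, 2026). By Theorem 2, any $\tilde O(\sqrt T)$ bound that covers our class is vacuous until $T$ is about $S^k$, for fixed $H,A,k$. Theorem 4 is informative from about $T=S^6$, whatever $k$ is. Performative reinforcement learning (Mandal et al., 2023) also has policy-dependent dynamics, but restricts their sensitivity rather than the number of entries they read.

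**Unknown sparse structure.** A transition from $T^{2/3}$ to $\sqrt T$ is known in sparse linear bandits (Hao et al., 2020). There, and in sparse linear MDPs (Hao et al., 2021), the dimension-free $T^{2/3}$ rate assumes access to well-conditioned exploration. Our learner must construct its own exploration, against an adversary that can inspect an exploratory policy and block it. In factored MDPs with unknown structure (Rosenberg and Mansour, 2021), the unknown parents are coordinates of the current state and action. Here they are entries of the policy, most of which are never executed.

**Techniques.** Our random pinning adapts random separation (Cai et al., 2006) and the related construction of representative families (Fomin et al., 2016). We combine it with version-space halving (Littlestone, 1988) and iterative reweighting of constraints (Clarkson, 1995). Playing an optimistic policy until its model is refuted, as in Algorithm 2, also appears in Arora (2026). The instance in Theorem 3 is a hypercube version of the polynomial bandits of Huang et al. (2021).

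## 3 Problem setup

**Markov games.** The game has horizon $H$, a state set $\mathcal S$ of size $S$, a fixed initial state $s_1$, a set $\mathcal A$ of $A\ge2$ learner actions, and finitely many adversary actions. Its transitions are $P_h(\cdot\mid s,a,b)$ and its rewards are $r_h(s,a,b)\in[0,1]$. A *cell* is a pair $x=(h,s)\in\mathcal X=[H]\times\mathcal S$. As in the algorithms of Nguyen-Tang and Arora (2024), the learner's policies are the deterministic Markov policies $\Pi=\mathcal A^{\mathcal X}$. She may choose among them at random. We write $V^{\pi,\mu}$ for the expected return of $\pi$ against a Markov policy $\mu$.

**Adaptive adversaries.** The *window* of episode $t$ is $W_t=(\pi^{\max\{1,t-m+1\}},\dots,\pi^t)$, where $m\ge1$. A stationary adversary with memory $m$ plays the Markov policy $f(W_t)$. Let $W_t^\pi$ be the window that results from always playing $\pi$. The policy regret is

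$$\mathrm{PR}(T)=\max_{\pi\in\Pi}\sum_{t=1}^T\Big(V^{\pi,f(W_t^\pi)}-V^{\pi^t,f(W_t)}\Big).$$

**Definition 1 ($k$-query adversaries).** Let $0\le k<HS$. A query to a cell $x'$ returns the sequence $(\pi(x'))_{\pi\in W}$. The adversary $f$ is *$k$-query* if, for each cell $x$, the action distribution $f(W)(\cdot\mid x)$ is computed by a deterministic decision tree that queries $x$ and then at most $k$ other cells.

The trees are unknown and may differ from cell to cell. Their leaves are arbitrary distributions. The $0$-query adversaries are exactly the consistent ones.

The learner knows $H,S,A,k,m,T$. Our upper bounds use only the observed states and rewards. Our lower bounds hold even if she knows $P$ and $r$ and observes the adversary's actions. Let $\mathrm{PR}_k^*(T)$ be the minimax expected policy regret over all games of the given size and all $k$-query adversaries with memory $m$.

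**Additional notation.** For partial assignments of actions to cells, $\sigma\subset\pi$ means that $\pi$ extends $\sigma$. We set $\ell=k+1$. The symbol $\tilde O$ hides absolute constants and fixed powers of logarithms, and it hides no dependence on $k$.

## 4 Fundamental barriers for learning against $k$-query adversaries

An adversary can spend the first $H-1$ steps checking that the learner is trying only one pattern, and the last step looking for its own.

**Theorem 1.** *If $k\ge1$, $H\ge3$ and $S\ge k+2$, then*

$$\mathrm{PR}_k^*(T)\ge\tfrac16\min\{T,mN_0\},\qquad N_0=\binom{(H-1)k}{k}(A-1)^k\ge\frac{\big(e(H-2)(A-1)\big)^k}{Hk}.$$

This construction polices about $Hk$ cells. To police a table of size comparable to $HS$, the adversary must let the random transitions select spot checks. These allow the learner to try many patterns at once, but they can make her pay for doing so.

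**Theorem 2.** *Let $k\ge1$, $H\ge4k$ and $S\ge64k$. Put $\underline C=(HA/(4k))^k$ and $\underline D=(HSA/(144k))^k$. Then*

$$\mathrm{PR}_k^*(T)\ge\frac1{2000}\min\Big\{T,\ \Big(\frac{\underline C\,T^2}{S^2}\Big)^{1/3},\ \frac{(m-1)\underline D}{S^2}+\sqrt{\underline D\,T}\Big\}.$$

Fix $k,H,A$, take $m=1$, and set $T=S^{3k+4}$. The bound is then of order $S^{2k+2}$. Hence a guarantee $F(k,H,A)\,S^aT^\alpha$ requires $a+\alpha(3k+4)\ge2k+2$. For $\alpha=1/2$ this forces $a\ge k/2$. If $a$ and $\alpha$ do not depend on $k$, it forces $\alpha\ge2/3$.

The randomness in these spot checks is visible in the state. Hidden randomness makes the problem much harder.

**Theorem 3.** *Let $A=2$, $m=1$, $k\ge1$ and $HS\ge4k$. If the adversary may select its $k$ queries using private coins, then the minimax expected policy regret is $\Omega(\min\{T,(HS/k)^k\})$.*

The proofs are in Appendix A.

## 5 Efficient algorithms for learning against $k$-query adversaries

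Call an episode *settled* if its window consists of $m$ copies of one policy. After each reward $r$, the learner draws a bit $y$ with mean $r$. The *outcome* of the step is $o=(y,s')$, where $s'$ is the next state, fixed arbitrarily after step $H$. There are $\Lambda=2HS^2$ pairs $(x,o)$.

A *model* $M$ assigns to each cell $x$ a decision tree on $\Pi$. Every path of this tree queries exactly $\ell$ distinct cells, starting with $x$, and ends in a distribution $K_M(\cdot\mid x,\pi)$ on outcomes. A *pattern* is an assignment of actions to $\ell$ cells. We write $\sigma_M(x,\pi)\subset\pi$ for the pattern of the leaf that $\pi$ reaches. Every policy containing this pattern reaches the same leaf.

A model and a policy define a Markov chain. Let $d_M^\pi(x)$ be its probability of visiting $x$, and let $V_M^\pi$ be the expected sum of its bits $y$. After padding the adversary's trees with redundant queries, settled episodes follow a model $M^*$. Its value $V_*^\pi$ is the true value of $\pi$ in a settled episode, and we write $K_*$ for its kernel.

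### 5.1 A fixed polynomial in the number of states

An episode reads at most $H\ell$ entries, however large $S$ is. Suppose we overwrite a random fraction of about $1/H$ of the policy. A given trajectory is undisturbed with probability at least $e^{-\ell}$, and a given pattern is planted with probability about $(HA)^{-\ell}$. We call this *pinning*.

Two difficulties remain. A disagreement between two models involves one leaf of each, and planting both would square the cost. Also, a model has about $A^\ell$ leaves per cell, so learning one bit per successful planting would multiply the cost by $A^\ell$. We avoid both losses by tracking whole models and single leaves separately, so that the two costs add.

**Algorithm.** Given $\epsilon\in(0,H]$ and $\delta\in(0,1)$, set

$$p=\frac1{(H+1)(A-1)},\quad G=e^{-\ell},\quad \kappa=\frac{p^\ell G}{8\Lambda},\quad \tau=\frac{\epsilon}{6H^2S},\quad \nu=\frac{\tau\sqrt G}{64},\quad Q=\Big\lceil\frac{HS}{\nu^2}\Big\rceil.$$

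Let $\mathcal M$ be the set of models whose leaf probabilities are multiples of $1/Q$. The *profile* $z_M(\pi)$ is the vector with coordinates

$$z(x)=\sqrt{d_M^\pi(x)},\qquad z(x,o)=\sqrt{d_M^\pi(x)K_M(o\mid x,\pi)}.$$

Profiles are compared in the supremum norm. An empirical profile uses observed frequencies in place of probabilities.

A *rule* is a tuple $R=(x,o,\sigma,v)$, where $\sigma$ is a pattern and $v\in\{0,1/Q,\dots,1\}$. It is *valid* if $K_*(o\mid x,\pi)\ge v$ for all $\pi\supset\sigma$. Let $\mathcal R$ be the set of all rules. The *gap* of $R$ at a profile $z$ is

$$\gamma_R(z)=\sqrt v\,z(x)-z(x,o).$$

The gap is $2$-Lipschitz in $z$ and nondecreasing in $v$. If $R$ is valid and $\sigma\subset\pi$, then $\gamma_R(z_{M^*}(\pi))\le0$.

Let $\mathcal V\subset\mathcal M$ be nonempty. For each $\pi$, choose $M_\pi\in\mathcal V$ to maximize the size of the set

$$\{M\in\mathcal V:\ \|z_M(\pi)-z_{M_\pi}(\pi)\|\le4\nu\}.$$

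Call this set the *cluster* of $\pi$, and put $\bar z(\pi)=z_{M_\pi}(\pi)$. For a rule $R=(x,o,\sigma,v)$, we say that:

- $\pi$ is *disputed* if its cluster has fewer than $(1-G/8)|\mathcal V|$ members;
- $R$ is *contested* if $\gamma_R(\bar z(\pi))\ge\tau$ for some $\pi\supset\sigma$;
- $\pi$ *exposes* $R$ if $\sigma\subset\pi$ and $\gamma_R(\bar z(\pi))>14\nu$.

Finally, set

$$N=\Big\lceil\frac{5\Lambda\ln|\mathcal R|}{\kappa}\Big\rceil,\qquad J=N+\Big\lceil\frac{8\ln|\mathcal M|}{G}\Big\rceil+1,\qquad n=\Big\lceil\frac{\ln(4\Lambda J/\delta)}{\nu^2}\Big\rceil.$$

> **Algorithm 1: Elimination of models and rules**
>
> Start with $\mathcal V=\mathcal M$ and weight $1$ on every rule. Repeat the following round until $N$ rounds are confirmed or $\mathcal V$ is empty. Within a round, $M_\pi$ and the three notions above refer to $\mathcal V$ at its start.
>
> 1. If some policy is disputed, let $\pi$ be one. Otherwise let $\pi$ maximize the total weight of the rules it exposes.
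> 2. Play $\pi$ for $m-1+n$ episodes. Form the empirical profile $\hat z$ from the last $n$.
> 3. Delete from $\mathcal V$ every $M$ with $\|z_M(\pi)-\hat z\|>2\nu$.
> 4. If no policy was disputed and more than half of $\mathcal V$ survived, the round is *confirmed*. In that case, record the function $\pi'\mapsto V_{M_{\pi'}}^{\pi'}$, set the weights of the rules exposed by $\pi$ to zero, and multiply the weights of the other contested rules by $1+\kappa$.
>
> Return the pointwise median $\hat V$ of the recorded functions, or $0$ if $\mathcal V$ is empty.

**Theoretical guarantee.** Let $\Gamma=(e(H+1)(A-1))^{\ell}$.

**Theorem 4.** *Against any $k$-query adversary with memory $m$, Algorithm 1 deploys at most $J=\tilde O(\ell H^2S^4\,\Gamma)$ policies. Each is played for $m-1+n$ episodes, where $n=\tilde O(\ell e^\ell H^4S^2/\epsilon^2)$. With probability at least $1-\delta$,*

$$|\hat V(\pi)-V_*^\pi|\le\epsilon\qquad\text{for every }\pi\in\Pi.$$

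*With suitable $\epsilon$ and $\delta$, running it and then committing to a maximizer of $\hat V$ gives*

$$\mathbb E\,\mathrm{PR}(T)=\tilde O\Big(m\,\ell H^3S^4\,\Gamma+S^2\big(\ell^2e^\ell H^7\,\Gamma\big)^{1/3}T^{2/3}\Big).$$

The bound involves neither the number of adversary actions nor a minimum visitation probability.

### 5.2 A $\sqrt T$ rate

**Algorithm.** For large $T$ the learner can afford to treat patterns one at a time. Let $D_1=\binom{HS-1}{k}A^{\ell}$ be the number of patterns that involve a given cell, and let $\iota=\ln(2\Lambda T^3)$.

> **Algorithm 2: Optimism until refutation**
>
> For each $(x,o)$ and each pattern $\sigma$ involving $x$, keep an interval $I(x,o,\sigma)$, initially $[0,1]$. A model is *plausible* if each of its leaf probabilities lies in the corresponding interval. Repeat the following run, playing arbitrarily if no model is plausible.
>
> 1. Choose a plausible $M$ and a policy $\pi$ that maximize $V_M^\pi$. Play $\pi$ for $m-1$ episodes.
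> 2. Keep playing $\pi$, with fresh counts $c(x)$ of visits and $c(x,o)$ of outcomes. For $c(x)\ge1$, put $\hat K(o\mid x)=c(x,o)/c(x)$ and $\beta(x)=\sqrt{\iota/c(x)}$.
> 3. End the run after the first episode at which $|\hat K(o\mid x)-K_M(o\mid x,\pi)|>3\beta(x)$ for some $(x,o)$. For one such pair, intersect $I(x,o,\sigma_M(x,\pi))$ with $[\hat K(o\mid x)-\beta(x),\ \hat K(o\mid x)+\beta(x)]$.

**Theoretical guarantee.**

**Theorem 5.** *Against any $k$-query adversary with memory $m$, Algorithm 2 satisfies*

$$\mathbb E\,\mathrm{PR}(T)=\tilde O\big(mH^2S^2D_1+\sqrt{H^5S^5D_1T}\big).$$

Together, the bounds determine the minimax regret.

**Corollary 6.** *Let $k\ge1$, $H\ge4k$ and $S\ge64k$, and put $C=(HA)^k$ and $D=(HSA)^k$. For all $m,T\ge1$, the quantity $\mathrm{PR}_k^*(T)$ equals*

$$\min\big\{T,\ mC+C^{1/3}T^{2/3},\ mD+\sqrt{DT}\big\}$$

*up to a factor $(k+1)^{O(k)}(HSA\log 2T)^{O(1)}$, where both implied constants are absolute.*

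The proofs are in Appendix B.

## 6 Discussion

Consistency can be relaxed a long way. An adversary may consult any fixed number of unknown entries, and learning still requires only a fixed power of $S$. The cost is governed by how much of the policy can be read in one episode.

Three gaps remain. First, the polynomial factors are not tight. Theorem 4 uses on the order of $S^6$ episodes, so its separation from all $\sqrt T$ guarantees begins at $k=7$. Second, we determine the base of the exponential sharply only for the memory term. The other terms of Corollary 6 lose a function of $k$. Third, both algorithms enumerate exponentially large sets. Some computational hardness is inherent, since exact planning in a known $2$-query model contains MAX-CUT: let the state be a random edge, and let the adversary compare the entries assigned to its endpoints. We do not know whether a planning oracle suffices to attain Theorem 4.

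## References

- R. Arora. Minimax-optimal policy regret in partially observable Markov games. arXiv:2606.02363, 2026.
- R. Arora, O. Dekel and A. Tewari. Online bandit learning against an adaptive adversary: from regret to policy regret. ICML, 2012.
- L. Cai, S. M. Chan and S. O. Chan. Random separation: a new method for solving fixed-cardinality optimization problems. IWPEC, 2006.
- K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. JACM, 1995.
- F. Fomin, D. Lokshtanov, F. Panolan and S. Saurabh. Efficient computation of representative families with applications in parameterized and exact algorithms. JACM, 2016.
- B. Hao, T. Lattimore and M. Wang. High-dimensional sparse linear bandits. NeurIPS, 2020.
- B. Hao, T. Lattimore, C. Szepesvári and M. Wang. Online sparse reinforcement learning. AISTATS, 2021.
- B. Huang et al. Optimal gradient-based algorithms for non-concave bandit optimization. NeurIPS, 2021.
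- N. Littlestone. Learning quickly when irrelevant attributes abound. Machine Learning, 1988.
- D. Mandal, S. Triantafyllou and G. Radanovic. Performative reinforcement learning. ICML, 2023.
- T. Nguyen-Tang and R. Arora. Learning in Markov games with adaptive adversaries: policy regret, fundamental barriers, and efficient algorithms. NeurIPS, 2024.
- T. Nguyen-Tang and R. Arora. Policy-regret minimization in Markov games with function approximation. ICML, 2025.
- A. Rosenberg and Y. Mansour. Oracle-efficient regret minimization in factored MDPs with unknown structure. NeurIPS, 2021.

## Appendix A. Missing proofs for Section 4

In all three constructions, the learner affects the game only through the adversary's queries. In the first two, one of her actions is named $0$. We use Pinsker's inequality and the bound

$$\mathrm{KL}\big(\mathrm{Ber}(\tfrac12)\,\|\,\mathrm{Ber}(\tfrac12+\Delta)\big)=-\tfrac12\ln(1-4\Delta^2)\le4\Delta^2\qquad(|\Delta|\le\tfrac14).\tag{1}$$

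### A.1 Proof of Theorem 1

Fix $H-1$ disjoint blocks of $k$ cells. At step $h<H$, the adversary reads block $h$ and plays the number of nonzero entries that the current policy has there. The state holds the running total, capped at $k+1$.

A *key* $\theta$ assigns nonzero actions to $k$ cells of the blocks. There are $N_0\ge2$ keys. An episode *tries* $\theta$ if the total is at most $k$ and every policy in its window contains $\theta$. At step $H$, the adversary $f_\theta$ plays $1$ if the episode tries $\theta$, and plays $0$ otherwise. This takes $k$ queries. The only reward is a unit at step $H$ when the adversary plays $1$. The policy that equals $\theta$ on its cells and $0$ elsewhere earns $1$ in every episode.

If episode $t$ tries $\theta$, then $\theta$ is the only key contained in $\pi^t$. Therefore episodes that try different keys are at least $m$ apart. Let $T_0=\min\{T,m\lfloor N_0/2\rfloor\}$. Fix the learner's coins and run her against the adversary that always plays $0$ at step $H$. She tries at most $N_0/2$ keys in the first $T_0$ episodes. For every other key $\theta$, these episodes are identical under $f_\theta$ and earn nothing. Averaging over $\theta$ and the coins gives regret at least $T_0/2\ge\min\{T,mN_0\}/6$.

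Finally, put $g=H-1$. The standard entropy bound on binomial coefficients gives

$$\binom{gk}{k}\ge\frac1{gk+1}\Big(\frac{g^g}{(g-1)^{g-1}}\Big)^k\ge\frac{(e(g-1))^k}{Hk}.\qquad\blacksquare$$

### A.2 Proof of Theorem 2

**Construction.** Let $g=\lfloor(H-2)/(2k)\rfloor$ and $L=\lfloor S/8\rfloor$. Then $g\ge\max\{1,H/(8k)\}$ and $L\ge\max\{8k,S/9\}$. Put

$$C_0=(5g(A-1))^k\ge\underline C,\qquad D_0=(gL(A-1))^k\ge\underline D.$$

Arrange $kgL$ distinct cells in an array of $k$ rows, each consisting of $g$ groups of $L$ cells. A cell is *changed* if the policies in the window disagree on it. It is *live* if they all give it the same nonzero action. A key $\theta$ selects one cell in each row and a nonzero action for it, so there are $D_0$ keys. A key is live if every policy in the window contains it.

Steps $2,\dots,2kg+1$ go through the groups row by row, spending two steps on each. The state holds an index in $[L]$. On a group's first step the index is uniform, and on its second step it is uniform among the other $L-1$ values. The adversary queries the indexed cell and reports through its action whether the cell is changed, live or neither. The state also holds three bits, which record:

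1. whether any live cell has been reported;
2. whether a live cell has been reported in the current row;
3. an *alarm*, raised by a changed cell or by two live cells in one row.

This uses $8L\le S$ states. The other steps before $H$ are idle.

At step $H$ the adversary plays a bit $b$, and the only reward is $(b+1-\text{alarm})/2$. Under $f_0$ the bit is fair. Under $f_\theta$ it has mean $\frac12+\Delta$ if $\theta$ is live and no live cell was reported, and it is fair otherwise. All these adversaries are $k$-query. Write $\mathbb P_0$ and $\mathbb P_\theta$ for the laws of the interaction, and $\mathrm{avg}$ for the average over keys.

**One episode.** Given $W_t$, let $a_t$ be the probability of an alarm. Let $u_t(\theta)$ be the probability that no live cell is reported, multiplied by the indicator that $\theta$ is live. The value of the episode under $f_\theta$ is $\frac12(\frac32+\Delta u_t(\theta)-a_t)$.

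We always have $u_t(\theta)\le u^*:=(1-2/L)^k$, and $u^*\ge3/4$. Always playing $\theta$, extended by zeros, attains $u^*$ with no alarm. Hence, with $U_\theta=\sum_tu_t(\theta)$,

$$\mathbb E_\theta\,\mathrm{PR}(T)\ge\frac{\Delta T}8\,\mathbb P_\theta(U_\theta\le T/2).\tag{2}$$

Let $\phi_{ij}$ be the fraction of live cells in group $j$ of row $i$, and let $F_i=\sum_j\phi_{ij}$. There are $\prod_iLF_i$ live keys. The probability that no live cell is reported is at most $\prod_{i,j}(1-\phi_{ij})^2\le\prod_ie^{-2F_i}$. Since $Fe^{-2F}\le1/5$, every window satisfies

$$\mathrm{avg}\,u_t(\theta)\le1/C_0.\tag{3}$$

By Markov's inequality, $\mathrm{avg}\,\mathbb P_0(U_\theta\le T/2)\ge3/5$.

Call an episode *clean* if no cell of the array is changed and each row has at most one live cell. Otherwise call it *dirty*. A clean episode has at most one live key. A dirty episode has $a_t\ge1/L^2$. If $Z$ counts the dirty episodes, then $\mathbb E_0\,\mathrm{PR}(T)\ge\mathbb E_0Z/(2L^2)$.

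**Change of measure.** Let $X$ be either $\sqrt{D_0T}$ or, when $m\ge2$, the quantity $(m-1)D_0/L^2$. Put $c_0=10^{-3}$ and

$$\bar R=c_0\min\{T,\ (C_0T^2/L^2)^{1/3},\ X\},\qquad \Delta=32\bar R/T\le\tfrac14.$$

Suppose a learner has expected regret at most $\bar R$ against $f_0$ and every $f_\theta$. Then

$$\mathbb E_0Z\le2L^2\bar R,\qquad \Delta^2\,\mathbb E_0Z/C_0\le2048c_0^3.\tag{4}$$

We show that $\mathrm{avg}\,\mathbb P_\theta(U_\theta\le T/2)>1/4$, which contradicts (2).

*Case $X=\sqrt{D_0T}$.* By (1) and the chain rule, $\mathrm{KL}(\mathbb P_0\|\mathbb P_\theta)\le4\Delta^2\mathbb E_0U_\theta$. Separating clean and dirty episodes and using (3) and (4), we get

$$\mathrm{avg}\,\mathrm{KL}(\mathbb P_0\|\mathbb P_\theta)\le4\Delta^2\Big(\frac T{D_0}+\frac{\mathbb E_0Z}{C_0}\Big)\le4096c_0^2+8192c_0^3.$$

The average total variation distance is thus below $0.1$. The required probability is at least $0.6-0.1>1/4$.

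*Case $X=(m-1)D_0/L^2$.* If two successive clean episodes have policies that differ on the array, then at least $m-1$ dirty episodes lie between them. So at most $1+Z/(m-1)$ keys are ever live in a clean episode. Let $\mathcal E_\theta$ be the event that $U_\theta\le T/2$ and that $\theta$ is never live in a clean episode. By (4) and $D_0\ge8$,

$$\mathrm{avg}\,\mathbb P_0(\mathcal E_\theta)\ge\tfrac35-\tfrac18-2c_0.$$

Let $\mathbb P'_\theta$ be the auxiliary law in which the bias of $f_\theta$ is applied only in dirty episodes. The laws $\mathbb P'_\theta$ and $\mathbb P_\theta$ agree on every history in $\mathcal E_\theta$. By (1), (3) and (4), $\mathrm{avg}\,\mathrm{KL}(\mathbb P_0\|\mathbb P'_\theta)\le8192c_0^3$. Therefore

$$\mathrm{avg}\,\mathbb P_\theta(\mathcal E_\theta)\ge\tfrac35-\tfrac18-2c_0-0.1>\tfrac14.$$

The larger choice of $X$ is at least half the sum of the two. Together with $L\le S$, this proves the theorem. $\blacksquare$

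### A.3 Proof of Theorem 3

Identify the actions with $\pm1$, and draw $\theta\in\{\pm1\}^{\mathcal X}$ uniformly. At step $1$, the adversary privately samples $k$ cells $x_1,\dots,x_k$ uniformly with replacement. It plays a bit with mean $\frac12+\frac14\prod_i\pi(x_i)\theta(x_i)$, and this bit is the only reward. With $\xi_t=\langle\pi^t,\theta\rangle/(HS)$, episode $t$ has value $\frac12+\frac14\xi_t^k$ and regret $\frac14(1-\xi_t^k)\ge0$.

Let $\mathbb P_0$ be the law when the bit is fair. The moment bound for Rademacher sums gives

$$\mathrm{avg}\,\mathbb E_0\,\xi_t^{2k}\le\frac{(2k-1)!!}{(HS)^k}\le\eta:=\Big(\frac k{HS}\Big)^k\le\frac14.$$

Consider the first $T_0=\min\{T,\lfloor1/\eta\rfloor\}$ episodes. By (1), the average of $\mathrm{KL}(\mathbb P_0\|\mathbb P_\theta)$ over these episodes is at most $T_0\eta/4\le1/4$. Hence $\mathrm{avg}\,\mathbb E_\theta|\xi_t|^k\le\sqrt\eta+\sqrt{1/8}<0.9$ for $t\le T_0$. The average regret is at least $T_0/40$. $\blacksquare$

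## Appendix B. Missing proofs for Section 5

### B.1 Support lemmas

Fix $M$ and $\pi$. For $x=(h,s)$ and $o=(y,s')$, let $U(x,o)\in[0,H]$ be $y$ plus the expected remaining reward from $(h+1,s')$ under $M$ and $\pi$. Along any episode $(x_h,o_h)_{h\le H}$, telescoping gives

$$V_M^\pi-\sum_hy_h=\sum_h\Big(\sum_oK_M(o\mid x_h,\pi)\,U(x_h,o)-U(x_h,o_h)\Big).\tag{5}$$

Taking expectations under another model $M'$ yields the usual simulation bound

$$|V_M^\pi-V_{M'}^\pi|\le H\sum_{x,o}d_{M'}^\pi(x)\big(K_M(o\mid x,\pi)-K_{M'}(o\mid x,\pi)\big)_+.\tag{6}$$

Let $\hat q$ be the frequency of an event of probability $q$ in $n$ independent trials. Chernoff's bound, together with $\mathrm{KL}(\mathrm{Ber}(a)\|\mathrm{Ber}(q))\ge(\sqrt a-\sqrt q)^2$, gives

$$\Pr\big(|\sqrt{\hat q}-\sqrt q|>\nu\big)\le2e^{-n\nu^2}.\tag{7}$$

A *random pinning* $\rho$ is a partial assignment drawn independently across cells. A cell receives each action with probability $p$, and it is left unassigned with probability $1-Ap\ge0$. Let $\pi^\rho$ be $\pi$ overwritten by $\rho$. Every pattern $\sigma$ has $\Pr(\sigma\subset\rho)=p^\ell$.

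**Lemma B.1 (Gaps survive pinning).** *Let $R=(x,o,\sigma,v)$ be a rule, let $\sigma\subset\pi$, and let $M$ be a model with $\gamma_R(z_M(\pi))>0$. Then*

$$\Pr\Big(\gamma_R(z_M(\pi^\rho))>\sqrt{G/2}\;\gamma_R(z_M(\pi))\ \Big|\ \sigma\subset\rho\Big)\ge G/2.$$

*Proof.* Consider a sequence of outcomes leading from the initial cell to $x$. Call it *intact* if $\sigma_M(x',\pi)\subset\pi^\rho$ for every cell $x'$ that it visits, including $x$. This condition involves at most $H\ell$ cells.

Given $\sigma\subset\rho$, the cells of $\sigma$ keep their actions. Every other cell changes independently with probability $(A-1)p=1/(H+1)$. So each sequence is intact with conditional probability at least $(1+1/H)^{-H\ell}\ge G$.

Let $Y\in[0,1]$ be the fraction of $d_M^\pi(x)$ carried by intact sequences. Its conditional mean is at least $G$, so $Y>G/2$ with conditional probability at least $G/2$. An intact sequence has the same probability under $\pi$ and $\pi^\rho$, and therefore $d_M^{\pi^\rho}(x)\ge Yd_M^\pi(x)$. If $Y>0$, the leaf at $x$ is also unchanged. The claim now follows from

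$$\gamma_R(z_M(\pi))=\sqrt{d_M^\pi(x)}\,\Big(\sqrt v-\sqrt{K_M(o\mid x,\pi)}\Big).\qquad\blacksquare$$

**Lemma B.2 (One policy exposes many rules).** *Suppose no policy is disputed. For any nonnegative weights on the rules, some policy exposes rules whose total weight is at least $\kappa$ times the total weight of the contested rules.*

*Proof.* We may assume that the contested weight is positive. Let $R=(x,o,\sigma,v)$ be contested, with witness $\pi_R\supset\sigma$. The cluster of $\pi_R$ contains at least half of $\mathcal V$. Each of its members has gap at least $\tau-8\nu\ge\tau/2$ at $\pi_R$.

Let $F(\rho)$ be the fraction of $M\in\mathcal V$ with $\gamma_R(z_M(\pi_R^\rho))>\tau\sqrt{G/8}$. By Lemma B.1, $\mathbb E[F\mid\sigma\subset\rho]\ge G/4$. Hence $F>G/8$ with conditional probability at least $G/8$. Since $\pi_R^\rho$ is not disputed, one of these models then lies in its cluster, and so

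$$\gamma_R(\bar z(\pi_R^\rho))>\tau\sqrt{G/8}-8\nu=(16\sqrt2-8)\nu>14\nu.$$

Thus, with probability at least $p^\ell G/8$, both $\sigma\subset\rho$ holds and $\pi_R^\rho$ exposes $R$. In that case we say that $\rho$ *catches* $R$.

Choose a pair $(x,o)$ whose rules carry at least a $1/\Lambda$ share of the contested weight. By averaging, some $\rho$ catches a set $\mathcal G$ of contested rules at $(x,o)$ that carries at least a $\kappa$ share of the contested weight. Let $R_0\in\mathcal G$ have the smallest value of $v$, and put $\pi=\pi_{R_0}^\rho$.

The policy $\pi$ extends $\rho$, so it contains the pattern of every rule in $\mathcal G$. These rules share $(x,o)$, and the gap is nondecreasing in $v$. Hence every $R\in\mathcal G$ satisfies $\gamma_R(\bar z(\pi))\ge\gamma_{R_0}(\bar z(\pi))>14\nu$. So $\pi$ exposes all of $\mathcal G$. $\blacksquare$

### B.2 Proof of Theorem 4

**Number of rounds.** Any two models that survive a round have profiles within $4\nu$ at the deployed policy. The survivors are therefore no more numerous than that policy's cluster. It follows that a round with a disputed policy multiplies $|\mathcal V|$ by at most $1-G/8$. Any other unconfirmed round multiplies it by at most $1/2$. So there are at most $8\ln|\mathcal M|/G+1$ unconfirmed rounds, and at most $J$ rounds in all.

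Each tree has $A^\ell$ leaves and fewer internal nodes. Hence

$$|\mathcal R|\le\Lambda(HSA)^\ell(Q+1),\qquad \ln|\mathcal M|\le HSA^\ell\big(\ln(HS)+2S\ln(Q+1)\big).$$

We have $\ln(Q+1)=\tilde O(\ell)$, $A\le1/p$ and $p^\ell G=1/\Gamma$. These give $J=\tilde O(\ell\Lambda^2\Gamma)$ and $\ln J=\tilde O(\ell)$, and the stated bounds on $J$ and $n$ follow.

**The good event.** A profile has at most $2\Lambda$ coordinates. By (7) and a union bound, with probability at least $1-\delta$ every round satisfies $\|\hat z-z_{M^*}(\pi)\|\le\nu$. Assume this from now on.

Round each leaf distribution of $M^*$ to the grid, moving every entry by at most $1/Q$. This gives a model $M^\circ\in\mathcal M$. Each leaf moves by at most $S/Q$ in total variation, so each trajectory law moves by at most $HS/Q\le\nu^2$. Thus $\|z_{M^\circ}(\pi)-z_{M^*}(\pi)\|\le\nu$ for all $\pi$. The model $M^\circ$ is never deleted, and the algorithm completes $N$ confirmed rounds.

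**Valid rules are rarely contested.** In a confirmed round, some survivor lies in the cluster of the deployed policy $\pi$. Hence

$$\|\bar z(\pi)-z_{M^*}(\pi)\|\le4\nu+2\nu+\nu=7\nu.$$

A valid rule whose pattern lies in $\pi$ therefore has gap at most $14\nu$ at $\bar z(\pi)$. So the weight of a valid rule is never set to zero.

In a confirmed round, the weight added is at most $\kappa$ times the contested weight. By Lemma B.2, the weight removed is at least that much. The total weight therefore never exceeds $|\mathcal R|$. If a valid rule is contested in $j$ confirmed rounds, then $(1+\kappa)^j\le|\mathcal R|$, and so

$$j\le2\ln|\mathcal R|/\kappa.\tag{8}$$

**Uniform policy evaluation.** Fix any policy $\pi$. For each $(x,o)$, consider the valid rule

$$\big(x,\ o,\ \sigma_{M^*}(x,\pi),\ \lfloor QK_*(o\mid x,\pi)\rfloor/Q\big).$$

By (8), the number of confirmed rounds in which any of these $\Lambda$ rules is contested is at most $2N/5$. Take any other confirmed round. Write $\bar d$ and $\bar K$ for the visitation probabilities and kernel of $M_\pi$ at $\pi$, and suppress the arguments $(x,o)$. Since none of the rules is contested,

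$$\sqrt{\bar d}\,\big(\sqrt{K_*}-\sqrt{\bar K}\big)\le\tau+Q^{-1/2}\le2\tau\qquad\text{for all }(x,o).$$

Where $K_*\ge\bar K$, multiply by $\sqrt{\bar d}\,(\sqrt{K_*}+\sqrt{\bar K})\le2\sqrt{\bar dK_*}$. This gives $\bar d\,(K_*-\bar K)_+\le4\tau\sqrt{\bar dK_*}$. Since $\sum_{x,o}\bar dK_*=H$, inequality (6) and Cauchy–Schwarz give

$$|V_*^\pi-V_{M_\pi}^\pi|\le4H\tau\sqrt{\Lambda H}=4\sqrt2\,H^2S\tau\le\epsilon.$$

More than half of the recorded values at $\pi$ are thus within $\epsilon$ of $V_*^\pi$, and so is their median. This holds for every $\pi$ on the same good event.

**Policy regret.** Take $\delta=1/(2T)$. Exploration, together with the settling of the committed policy, lasts at most $J(m+n)+m$ episodes. Each costs at most $H$. On the good event, each later episode costs at most $2\epsilon$. Hence

$$\mathbb E\,\mathrm{PR}(T)\le HJ(m+n)+Hm+2\epsilon T+H.$$

Choose $\epsilon=(\ell^2e^\ell H^7S^6\,\Gamma/T)^{1/3}$. If this exceeds $H$, the claimed bound follows from $\mathrm{PR}(T)\le HT$. $\blacksquare$

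### B.3 Proof of Theorem 5

**Optimism.** Within a run, the counted outcomes at successive visits to $x$ are independent draws from $K_*(\cdot\mid x,\pi)$. Apply Hoeffding's inequality with a union bound over runs, pairs $(x,o)$ and values of $c(x)$. With probability at least $1-1/T$, we have $|\hat K(o\mid x)-K_*(o\mid x,\pi)|\le\beta(x)$ throughout. Assume this event.

An interval $I(x,o,\sigma)$ is updated only when $\sigma\subset\pi$. If $\sigma$ is a leaf of the true tree at $x$, then $K_*(o\mid x,\pi)$ is that leaf's probability, and it stays in the interval. So $M^*$ is always plausible. Every run therefore has $V_M^\pi\ge V^*:=\max_{\pi'}V_*^{\pi'}$.

**Number of runs.** Before an update, the interval contains $K_M(o\mid x,\pi)$, which is more than $3\beta(x)$ from $\hat K(o\mid x)$. If the new interval is nonempty, its length is at most $2\beta(x)$, and the old interval was longer by at least $2\beta(x)$. Such an update at least halves the length, and it requires the old length to be at least $2/\sqrt T$. An empty interval is never updated again. Each interval is thus updated at most $1+\log_2T$ times. The number of runs is at most

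$$J'=1+\Lambda D_1(1+\log_2T).$$

**Regret of a run.** Suppose run $j$ has $n_j$ counted episodes. The stopping condition did not hold before the last of them. Summing (5) over the earlier counted episodes bounds their total shortfall from $V_M^\pi$ by

$$H\sum_{x,o}\big|c(x)K_M(o\mid x,\pi)-c(x,o)\big|\le6HS\sum_x\sqrt{\iota\,c(x)}\le6H^2S\sqrt{S\iota n_j}.$$

The other episodes of the run contribute at most $mH$. By Cauchy–Schwarz, $TV^*$ exceeds the sum of all the bits $y$ by at most

$$6H^2S\sqrt{S\iota J'T}+mHJ'.$$

The expected sum of these bits is the learner's expected total value. The benchmark in $\mathrm{PR}(T)$ is at most $TV^*+mH$, and the failure event contributes at most $H$. Substituting $J'$ proves the theorem. $\blacksquare$

### B.4 Proof of Corollary 6

For the upper bound, use the best of Theorem 4, Theorem 5 and the trivial bound $HT$.

For the lower bound, Theorems 1 and 2 give, up to the stated factor, both

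$$\min\{T,mC\}\qquad\text{and}\qquad\min\big\{T,\ C^{1/3}T^{2/3},\ (m-1)D+\sqrt{DT}\big\}.$$

Replacing $m-1$ by $m$ changes the second expression by at most a factor of $2$, because either $D\le\sqrt{DT}$ or $T\le\sqrt{DT}$. After this replacement, the larger of the two expressions is at least half of $\min\{T,\ mC+C^{1/3}T^{2/3},\ mD+\sqrt{DT}\}$. $\blacksquare$
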